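# DIRICHLET PRIOR SIEVES IN UNIDENTIFIED NORMAL MIXTURES: A CAPACITY CRITERION FOR CONSISTENCY

Claude

*Autonomous unpublished manuscript*

*Abstract:* A univariate normal mixture over both the mean and the variance does not identify its mixing distribution, even on a compact rectangle. We ask when the posterior recovers that distribution nevertheless. The prior is the Dirichlet process, or its Dirichlet$(\alpha/N,\ldots,\alpha/N)$ sieve with $N\ge\log n$. The mass $\alpha$ is fixed, and the base measure has at most polynomial tails and a density bounded below on the rectangle. Let $E$ be a compact set interior to the rectangle's range of variances and unknown to the prior. We prove that the posterior is weakly consistent for every mixing distribution on the rectangle with variances in $E$ if and only if $E$ has logarithmic capacity zero. The means may have an arbitrary distribution. For finite $E$ the rate is a power of $\log n$, while for $E$ of positive capacity there is a true distribution at which the posterior has no limit. The main tool is an inverse inequality for mixtures of $k$ normals with unequal variances, with an exponent of order $1/k$ and a constant free of $k$.

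*Key words and phrases:* Dirichlet process, heat equation, identification, logarithmic capacity, method of sieves, mixing distribution, posterior consistency.

## 1. Introduction

Mixing a normal density over its mean and variance under a Dirichlet process prior is a standard Bayesian method (Ferguson (1983), Lo (1984), Escobar and West (1995)). Its behavior as a density estimator has been studied in detail; see Ghosal and van der Vaart (2001) and Canale and De Blasi (2017). In many applications, however, the object of interest is the mixing distribution.

Ishwaran and Zarepour (2002) made recovery of the mixing distribution a goal of their study of finite dimensional Dirichlet priors. They also pointed out the obstacle: finite normal mixtures are identified (Teicher (1963)), but their limits are not. Their Theorem 7 concerns a finite true mixture. It proceeds through an identification condition, imposed on the prior, that involves the smallest true variance.

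Later results on infinite mixtures likewise work inside an identified model. Nguyen (2013) and Ascolani (2026) treat location mixtures, and Bariletto, Le, Rinaldo and Ho (2026) allow one unknown scale shared by all components. For unequal variances, Ho and Nguyen (2016) obtain rates when the number of components has a fixed bound. These results do not say what the usual prior learns about a mixing distribution that is not finite.

One might expect it to learn very little. Many mixing distributions in the support of the prior have exactly the true density, and in regular partially identified models the posterior stays spread over the identified set (Moon and Schorfheide (2012)). We show that Dirichlet priors behave differently. If the true density can be matched very accurately with $o(\log n)$ atoms, the posterior concentrates near the distribution formed by those atoms. A comparison of prior volumes also decides between representations in Rousseau and Mengersen (2011), for overfitted mixtures of fixed dimension. Here the competing representations are infinite dimensional.

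This leads to an exact criterion. Under conditions (A1) and (A2) below, consistency holds for all mixing distributions with means in a compact interval and variances in a compact set $E$ *precisely when $E$ has logarithmic capacity zero*. For example, suppose the population consists of finitely many groups, each with its own variance and its own arbitrary distribution of bounded means. Then the posterior recovers the joint distribution of mean and variance, although the prior knows nothing of this structure.

### 1.1. Hierarchical description of the model

Let $\phi(\cdot|\mu,\tau)$ be the normal density with mean $\mu$ and variance $\tau$. For a finite signed measure $\nu$ on $\Re\times\Re^+$, put

$$f_\nu(x)=\int\phi(x|\mu,\tau)\,d\nu(\mu,\tau).$$

The data $X_1,\ldots,X_n$ are i.i.d. from a distribution $P_0$ with density $f_0$. They are modeled by

$$(X_i|Q)\overset{\rm iid}{\sim}f_Q,\qquad Q=\sum_{j=1}^Np_j\delta_{Z_j},\qquad \mathbf p\sim{\rm Dirichlet}(\alpha/N,\ldots,\alpha/N),\tag{1}$$

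where the $Z_j$ are i.i.d. $H$ and independent of $\mathbf p$. The value $N=\infty$ stands for the Dirichlet process ${\rm DP}(\alpha H)$. We write $\Pi_N$ for the prior and $\Pi_n^*$ for the posterior.

Fix a compact rectangle $\Theta=I\times[a,b]$ with $0<a<b$. After an affine change of the data we may take $I=[-1,1]$. We assume throughout:

**(A1)** $H$ dominates a positive multiple of Lebesgue measure on $\Theta$, and $\int(|\mu|+\tau+1/\tau)^\kappa\,dH<\infty$ for some $\kappa>0$.

**(A2)** The mass $\alpha>0$ is fixed, and $\log n\le N=N_n\le\infty$.

These conditions cover the conjugate normal–inverse gamma prior, the uniform prior on $\Theta$, and the dimensions $N=\sqrt n$ and $N=n$.

The $\mathcal L_1$ norm is written $\|\cdot\|$. Weak convergence is measured by

$$\beta(Q,Q')=\sup\Big\{\Big|\int g\,d(Q-Q')\Big|:\ |g|\le1,\ {\rm Lip}(g)\le1\Big\},$$

which on $\Theta$ is equivalent to the first Wasserstein distance. Let $\mathcal Q_k$ be the set of distributions on $\Re\times\Re^+$ with at most $k$ atoms, and $\mathcal Q_k(\Theta)$ those supported by $\Theta$. The positive constants $c$ and $C$ may change from line to line.

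### 1.2. Outline of paper

Section 2 shows that identification fails on $\Theta$ and proves the inverse inequality for $\mathcal Q_k$ (Theorem 1). Section 3 combines it with a small ball estimate for Dirichlet weights, to show that the posterior follows any sufficiently short and accurate representation of $f_0$ (Theorem 2). The two halves of the capacity criterion are Theorem 3 of Section 4 and Theorem 4 of Section 5. The lemmas are proved in the Appendix.

## 2. Identification and Sieves

That mixtures over the mean and variance are not identified goes back to Teicher (1960). Compact support does not repair this. Let $(\mu,\tau)$ be interior to $\Theta$, let $W$ be a standard Brownian motion, and let $0<r\le\tau-a$. Let $\zeta$ be the smaller of $r$ and the exit time of $\mu+W$ from $I$. Optional stopping of the bounded martingale $\phi(x|\mu+W_t,\tau-t)$, $t\le r$, gives

$$f_S=\phi(\cdot|\mu,\tau),\qquad S=\text{the law of }(\mu+W_\zeta,\ \tau-\zeta).\tag{2}$$

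The distribution $S$ is supported by $\Theta$. Thus any distribution on $\Theta$ that charges the interior, even a point mass, shares its density with infinitely many others on $\Theta$.

The next theorem shows that imitating (2) to accuracy $\delta$ requires at least a multiple of $\log(1/\delta)$ atoms.

**Theorem 1.** *There are an absolute constant $c_0\in(0,1)$ and a constant $C_0=C_0(\Theta)$ such that, for all $k\ge1$, $Q\in\mathcal Q_k$ and $Q'\in\mathcal Q_k(\Theta)$,*

$$\beta(Q,Q')\le C_0\,\|f_Q-f_{Q'}\|^{c_0/k}.\tag{3}$$

No separation of the atoms and no lower bound on the weights is assumed, and the atoms of $Q$ are unrestricted. One consequence is the largest dimension at which the sieve can be estimated uniformly. See the Appendix for the proof.

**Corollary 1.** *The minimax risk under $\beta$ for estimating $Q\in\mathcal Q_k(\Theta)$ from $n$ observations is at most $Cn^{-c/k}$, with constants free of $k$ and $n$. Along a sequence $k_n$, it tends to zero if and only if $k_n=o(\log n)$.*

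**Remark 1.** For equal variances, Wu and Yang (2020) prove inverse inequalities with exponent of order $1/k$ by polynomial interpolation. For unequal variances, Kalai, Moitra and Valiant (2010) and Moitra and Valiant (2010) prove robust identification by counting sign changes, with bounds expressed through the smallest weight and separation. We use their count, and their idea of testing against a function with matching signs. What we add is a test function with double zeros at the atoms of smaller variance, and an iteration over scales that keeps $C_0$ free of $k$. Since our $k$ grows with $n$, even a factor polynomial in $k$ in (3) would spoil the argument.

### 2.1. Zeros of solutions of the heat equation

Part (a) of the next lemma is a case of Sturm's theorem on zeros (see Angenent (1988)). Part (b) is the count just mentioned, with a polynomial added.

**Lemma 1.** (a) *Let $u(x,\tau)=\sum_{j=0}^qc_j\phi(x|x_j,\tau-s)$ for $\tau>s$, with distinct $x_j$ and real $c_j$ not all zero. If $u=\partial_xu=0$ at $\ell$ distinct points of $\Re\times(s,t)$, then $u(\cdot,t)$ has at most $q-2\ell$ real zeros, counted with multiplicity.*

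(b) *The sum of a real polynomial of degree less than $m$ and a linear combination of $\ell$ normal densities has at most $m-1+2\ell$ sign changes.*

Let $\nu=Q-Q'$ be as in Theorem 1, and define

$$U(x,t)=\int_{\{\tau>t\}}\phi(x|\mu,\tau-t)\,d\nu(\mu,\tau),\qquad t\ge0.$$

Then $U(\cdot,0)=f_Q-f_{Q'}$. The following lemma carries smallness of $U$ from one level to a higher one.

**Lemma 2.** *There is an absolute constant $B_0\ge4$ with the following property. Let $B\ge B_0$, let $m\ge1$ be an integer, let $\mathcal I$ be an interval of length $R$, and let $t=s+R^2/m$ with $s\ge0$. Suppose that $\nu$ has no atom with $\tau=t$, and at most $m$ atoms with $|\tau-t|\le B^{32}R^2/m$. If*

$$R\,|U(\cdot,s)|\le B^{-16m}$$

*on at least half of $\mathcal I$, then $R\,|U(\cdot,t)|\le B^{-8m}$ on $\mathcal I$ outside a set of measure at most $R/(2B)$.*

**Proof of Theorem 1.** The measure $\nu$ has at most $K=2k$ atoms. Let $m_0=4^J$ be the least power of four that is at least $2^{33}K$. Define $B$ by $\|f_\nu\|=B^{-16m_0}/2$, taking $B$ arbitrarily large if $f_\nu=0$. It suffices to prove that $\beta(Q,Q')\le CB^{-1/4}$, and for this we may assume $B\ge B_0$.

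Call $t\in[a/2,2b]$ *good* if, for every $y>0$, at most $KBy/(2b)$ atoms satisfy $|\tau-t|\le y$. By the Hardy–Littlewood maximal inequality, the other values of $t$ have measure at most $C/B$.

Fix a good $t$. For $0\le j\le J$ put

$$m_j=2^{-j}m_0,\qquad R_j=B^{-j}R_0,\qquad h_j=R_j^2/m_j=(2/B^2)^jh_0,\qquad t_j=h_0+\cdots+h_j,$$

where $R_0$ is chosen to make $t_J=t$. Then $t/2\le h_0\le t$ and $t-t_j\le h_j$. Each $t_j$ is a fixed multiple of $t$, so after discarding finitely many $t$ we may assume that no $t_j$ is the variance of an atom.

At most $m_j$ atoms satisfy $|\tau-t_j|\le B^{32}h_j$. For $j\le33$ this holds because $m_j\ge K$. For $j>33$, these atoms lie within $2B^{32}h_j$ of level $t$, so their number is at most

$$2KB^{33}(2/B^2)^j\le2K\,2^{-j}B^{33-j}\le m_j.$$

We claim that on every interval of length $R_j$,

$$R_j|U(\cdot,t_j)|\le B^{-8m_j}\quad\text{outside a set of measure at most }R_j/(2B).\tag{4}$$

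By Markov's inequality, $R_0|f_\nu|\le B^{-16m_0}$ outside a set of measure $R_0/2$. Hence Lemma 2 with $s=0$ gives (4) for $j=0$. Since $8m_j=16m_{j+1}$ and $R_j/(2B)=R_{j+1}/2$, statement (4) for $j$ supplies the hypothesis of Lemma 2 for $j+1$. This proves the claim.

Now $m_J=2^J$ and $R_J\le\sqrt t\le R_0$. Cover $[-2,2]$ by intervals of length $R_J$. By (4),

$$|U(x,t)|\le B^{J-8\cdot2^J}/R_0\le C/B$$

for $x\in[-2,2]$ outside a set of measure $C/B$. Therefore $|U|\le C/B$ on $\Theta'=[-2,2]\times[a/2,2b]$ outside a set of area $C/B$.

Because $\int\phi^2(x|\mu,v)\,dx=(4\pi v)^{-1/2}$ is integrable at $v=0$, Minkowski's inequality bounds the $\mathcal L_2(\Theta')$ norm of $U$ by a constant. The Cauchy–Schwarz inequality then gives

$$\iint_{\Theta'}|U|\le CB^{-1/2}.\tag{5}$$

For smooth $g$ supported inside $\Theta'$, Duhamel's formula yields

$$\int g\,d\nu=\iint U\,(\partial_t-\tfrac12\partial_x^2)g.\tag{6}$$

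Let $0\le\chi\le1$ be a smooth function supported inside $\Theta'$ and equal to one on $\Theta$. Take $g$ as in the definition of $\beta$, and mollify $g\chi$ at a small scale $\eta$. This changes it by at most $C\eta$, and makes its derivatives of order at most two $O(1/\eta)$. With $\eta$ of order $B^{-1/4}$, (5) and (6) give $|\int g\chi\,d\nu|\le CB^{-1/4}$. Finally,

$$\Big|\int g(1-\chi)\,d\nu\Big|\le\int(1-\chi)\,dQ=\Big|\int\chi\,d\nu\Big|\le CB^{-1/4}.\qquad\square$$

## 3. Selection by Dirichlet Priors

Theorem 1 cannot be applied directly to a draw from (1), which has too many atoms. We show instead that, except on an event of very small prior probability, a draw that fits the density is close to an *average* of short mixtures that also fit it. The decomposition is a form of Carathéodory's theorem.

**Lemma 3.** *Let $Q$ have finite support. Suppose that the densities $\phi(\cdot|z)$, for $z$ in that support, lie within $\eta$ of an affine subspace of $\mathcal L_1$ of dimension less than $k$. Then $Q$ is a convex combination of distributions $Q^i\in\mathcal Q_k$ with $\|f_{Q^i}-f_Q\|\le2\eta$.*

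The next two lemmas show that the prior cost of $k$ atoms is at most a power $n^{-Ak}$, and that fitting a density with many linearly independent components costs more.

**Lemma 4.** *Let $A=17+5\alpha$. For all large $n$, all $1\le k\le\log n$ and all $Q'\in\mathcal Q_k(\Theta)$,*

$$\Pi_N\{\|f_Q-f_{Q'}\|\le n^{-4}\}\ge n^{-Ak}.$$

**Lemma 5.** *Let $N\ge\alpha$. There is a constant $C=C(\alpha)$ for which the following hold.*

(a) *$\Pi_N\{\sum_j\sqrt{p_j}>x\}\le Ce^{-x}$ for $x>0$.*

(b) *Let $f$ be a density, $0<\epsilon<1$, and $m\ge1$ an integer. Outside an event of prior probability at most*

$$C\exp(-\epsilon^{-1/16})+(C\epsilon^{1/2})^m,$$

*the inequality $\|f_Q-f\|\le\epsilon$ implies that there is a convex combination $\bar Q$ of distributions $Q^i\in\mathcal Q_m$ with*

$$\beta(Q,\bar Q)\le2\epsilon^{1/16},\qquad\|f_{Q^i}-f\|\le5\epsilon^{1/16}.$$

**Theorem 2.** *Assume* (A1) *and* (A2). *There are constants $C_1>0$ and $c_1\in(0,1)$, depending only on $\Theta$ and $\alpha$, with the following property. Suppose that for each $n$ in an infinite set $\mathcal N$ there is a nonrandom $Q_n\in\mathcal Q_{k_n}(\Theta)$ with*

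$$k_n\le\log n,\qquad\|f_{Q_n}-f_0\|\le n^{-4}.$$

*Then, almost surely $P_0^\infty$,*

$$\Pi_n^*\{\beta(Q,Q_n)>C_1n^{-c_1/k_n}\}\to0\qquad\text{as }n\to\infty\text{ in }\mathcal N.$$

**Proof.** We use the prior mass and testing scheme of Ghosal, Ghosh and van der Vaart (2000). Write $k=k_n$ and $\Lambda_n(Q)=\prod_{i\le n}f_Q(X_i)/f_0(X_i)$.

If $\|f_Q-f_0\|\le2n^{-4}$, then $P_0\{f_Q<(1-1/n)f_0\}\le2n^{-3}$. Hence $\Lambda_n(Q)\ge1/4$ with probability at least $1-2n^{-2}$. Lemma 4, Fubini's theorem and Markov's inequality give

$$\int\Lambda_n\,d\Pi_N\ge n^{-Ak}/8\tag{7}$$

with probability at least $1-4n^{-2}$. Also, $\Lambda_n(Q)$ has expectation at most one. By Markov's inequality and the Borel–Cantelli lemma, any sequence of events of prior probability at most $n^{-(A+3)k}$ therefore has posterior probability tending to zero almost surely. Call such events *negligible*.

We first obtain the crude density rate $\epsilon=n^{-1/5}$. Let $\Theta_n$ be the set on which $|\mu|$, $\tau$ and $1/\tau$ are at most $\exp(\log^3n)$, and let

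$$\mathcal F_n=\Big\{\sum_j\sqrt{p_j}\le\log^3n,\quad Q(\Theta_n^c)\le1/n\Big\}.$$

By Lemma 5(a), (A1) and the fact that $Q$ has prior mean $H$, we have $\Pi_N(\mathcal F_n^c)\le\exp(-c\log^3n)$. So $\mathcal F_n^c$ is negligible.

On $\mathcal F_n$, at most $n^{1/4}\log^3n$ weights exceed $n^{-1/2}$, and their atoms lie in $\Theta_n$. The remaining weights sum to at most $n^{-1/4}\log^3n=o(\epsilon)$. Discretizing the large weights and their atoms covers the corresponding densities by $\exp\{O(n^{1/4}\log^6n)\}$ balls of $\mathcal L_1$ radius $\epsilon/8$.

For each ball containing a density $f$ with $\|f-f_0\|>\epsilon$, test $f_0$ against the ball using the empirical frequency of $\{f>f_0\}$. By Hoeffding's inequality, the combined test has both errors at most $\exp(-cn^{3/5})$. Together with (7), this gives

$$\Pi_n^*\{\|f_Q-f_0\|>\epsilon\}\to0\quad\text{almost surely}.$$

Apply Lemma 5(b) with $f=f_0$ and $m=\lceil11(A+4)\rceil k$. Its exceptional event is negligible, since $(C\epsilon^{1/2})^m\le n^{-m/11}$ for large $n$. Outside that event, any $Q$ with $\|f_Q-f_0\|\le\epsilon$ is within $2n^{-1/80}$ of an average of distributions $Q^i\in\mathcal Q_m$ satisfying $\|f_{Q^i}-f_{Q_n}\|\le6n^{-1/80}$. Theorem 1 and the convexity of $\beta$ yield

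$$\beta(Q,Q_n)\le2n^{-1/80}+C_0(6n^{-1/80})^{c_0/m}\le C_1n^{-c_1/k}.\qquad\square$$

## 4. Consistency with Variance Sets of Capacity Zero

A compact set $E\subset\Re$ has *positive logarithmic capacity* if it carries a probability measure $\lambda$ with

$$\iint\log\frac1{|s-t|}\,d\lambda(s)\,d\lambda(t)<\infty.$$

Otherwise it has capacity zero. Finite sets, countable compact sets and certain thin Cantor sets have capacity zero. Intervals and the middle-thirds Cantor set have positive capacity. See Ransford (1995).

Matching a mixture by one with few atoms is a familiar device in density estimation (Ghosal and van der Vaart (2001)). Capacity zero brings the number of atoms below the order $\log(1/\delta)$, where Theorem 1 becomes informative.

**Lemma 6.** *Let $E\subset[a,b]$ be compact and of capacity zero. There are integers $k(\delta)=o(\log(1/\delta))$, as $\delta\to0$, such that every distribution $Q'$ on $I\times E$ has an approximation $Q'_\delta\in\mathcal Q_{k(\delta)}(\Theta)$ with*

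$$\|f_{Q'_\delta}-f_{Q'}\|\le\delta,\qquad\beta(Q'_\delta,Q')\le(C_0+1)\,\delta^{c_0/k(\delta)}.$$

*If $E$ is finite, one can take $k(\delta)=O\{\log(1/\delta)/\log\log(1/\delta)\}$.*

**Theorem 3.** *Assume* (A1) *and* (A2), *and let $E\subset[a,b]$ be compact and of capacity zero. There is a sequence $\epsilon_n\to0$ such that, for every distribution $Q_0$ on $I\times E$ and $f_0=f_{Q_0}$,*

$$\Pi_n^*\{\beta(Q,Q_0)>\epsilon_n\}\to0\quad\text{almost surely }P_0^\infty.$$

*If $E$ is finite, one can take $\epsilon_n=(\log n)^{-\gamma}$ for some $\gamma=\gamma(E,\Theta,\alpha)>0$.*

**Proof.** Apply Lemma 6 to $Q_0$ with $\delta=n^{-4}$, and use the resulting approximations in Theorem 2. The posterior concentrates within $Cn^{-c/k_n}$ of $Q_0$, where $k_n=k(n^{-4})=o(\log n)$. This radius tends to zero. For finite $E$ we have $k_n=O(\log n/\log\log n)$, which gives the stated rate. $\square$

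**Remark 2.** A polynomial rate cannot hold uniformly in Theorem 3. Even with a single known variance, the minimax rate over distributions on $I$ is $\log\log n/\log n$ (Wu and Yang (2020)). We have not tried to optimize $\gamma$ or $c_0$.

**Remark 3.** There is an analogy with rational approximation. Functions whose singularities have capacity zero admit unusually fast rational approximations, and these converge outside small exceptional sets (Pommerenke (1973)). Here the variances play the role of the singularities, and (4) plays the role of that convergence.

## 5. Inconsistency with Variance Sets of Positive Capacity

The mechanism of Theorem 2 can also select a wrong answer.

**Theorem 4.** *Assume* (A1) *and* (A2), *and let $E\subset(a,b)$ be compact and of positive capacity. There are a distribution $Q_0$ on $I\times E$, a number $\epsilon_0>0$, and nonrandom sequences $n_j,n_j'\to\infty$ such that, for $f_0=f_{Q_0}$ and almost surely $P_0^\infty$,*

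$$\Pi_{n_j}^*\{\beta(Q,Q_0)\ge\epsilon_0\}\to1,$$

*whereas $\Pi_{n_j'}^*\{\beta(Q,Q_0)\le\epsilon\}\to1$ for every $\epsilon>0$. In particular, the posterior has no weak limit.*

Thus, for compact $E\subset(a,b)$, the posterior is consistent at every $Q_0$ on $I\times E$ if and only if $E$ has capacity zero.

To prepare for the proof, define

$$g_0(\tau)=\phi(\cdot|0,\tau),\qquad g_1(\tau)=\partial_\mu\phi(\cdot|\mu,\tau)\big|_{\mu=0}.$$

These extend to holomorphic maps from $\{{\rm Re}\,\tau>0\}$ into complex $\mathcal L_1$. Write $\langle\psi,f\rangle=\int\psi f$. We first discretize the distribution $S$ in (2).

**Lemma 7.** *Let $\tau^*\in(a,b)$ and $\delta_*=\delta_{(0,\tau^*)}$. For each sufficiently small $r>0$ and all sufficiently large $\ell$, there is an $S_\ell\in\mathcal Q_{2\ell+2}(\Theta)$ such that $\beta(S_\ell,\delta_*)\ge r/2$ and, for every bounded real $\psi$,*

$$|\langle\psi,f_{S_\ell}-f_{\delta_*}\rangle|\le r^{\ell/3}\max_{i=0,1}\ \max_{|z-\tau^*|\le\sqrt r}|\langle\psi,g_i(z)\rangle|.\tag{8}$$

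On a set of positive capacity, a very small positive perturbation of $\delta_*$ can reproduce this discretization error to much higher accuracy.

**Lemma 8.** *Let $E$ be as in Theorem 4 and let $0<w\le1/2$. There is a $\tau^*\in E$ such that the following holds for each sufficiently small fixed $r$. Put*

$$L=\frac{\ell\log(1/r)}{16w}.$$

*For all large $\ell$ there are a positive measure $\Delta_\ell$ on $I\times E$ with finitely many distinct variances, and a positive measure $\rho_\ell$ on $\Theta$ consisting of $o(\ell)$ atoms, such that*

$$\|f_{\delta_*+\Delta_\ell}-f_{S_\ell+\rho_\ell}\|\le3e^{-L}.\tag{9}$$

*The masses of $\Delta_\ell$ and $\rho_\ell$ tend to zero as $\ell\to\infty$.*

**Proof of Theorem 4.** Take $C_1,c_1$ from Theorem 2 and set $w=c_1/512$. Fix $r$ small enough for Lemmas 7 and 8, and so that $C_1r^2\le r/8$ and $\log(1/r)\ge256w$.

Write $|V|$ for the mass of a positive measure $V$, and $[V]=V/|V|$. If $|V|,|V'|\ge1$, then

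$$\|f_{[V]}-f_{[V']}\|\le2\|f_V-f_{V'}\|.\tag{10}$$

We choose $\ell_1<\ell_2<\cdots$ inductively, write $L_j$ for the corresponding values of $L$, and put

$$V_j=\sum_{i\le j}\Delta_{\ell_i},\qquad Q_0=[\delta_*+V_\infty].$$

The $\ell_j$ are taken so large that $|V_\infty|\le r/64$ and $|\rho_{\ell_j}|\le r/64$.

Suppose $V_{j-1}$ has been chosen. It has finitely many distinct variances. By Lemma 6, there is a measure $V'$ on $\Theta$ of the same mass, with $o(L_j)$ atoms as $\ell_j\to\infty$, such that $\|f_{V'}-f_{V_{j-1}}\|\le e^{-L_j}$. Choose $\ell_j$ so large that

$$Q_j^*=[S_{\ell_j}+\rho_{\ell_j}+V']$$

has at most $3\ell_j$ atoms. Set $n_j=\lfloor e^{L_j/5}\rfloor$.

Next apply Lemma 6 to $[\delta_*+V_j]$. For a sufficiently large $n_j'>n_j$, it gives a distribution $Q_j^{**}$ with at most $(\log n_j')/j$ atoms, density error at most $(n_j')^{-5}$, and $\beta$ error at most $1/j$. We require of all later choices that

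$$\sum_{i>j}|\Delta_{\ell_i}|\le\min\{e^{-L_j},(n_j')^{-5}\}.\tag{11}$$

This is possible because $|\Delta_\ell|\to0$.

By (9), (10) and (11), $\|f_{Q_j^*}-f_0\|\le10e^{-L_j}\le n_j^{-4}$ for large $j$. Moreover,

$$\frac{\log n_j}{3\ell_j}\ge\frac{L_j}{16\ell_j}=\frac{\log(1/r)}{256w}\ge1.$$

Theorem 2 shows that along $n_j$ the posterior concentrates within $C_1r^{c_1/(256w)}=C_1r^2\le r/8$ of $Q_j^*$. On the other hand, $\beta(Q_j^*,S_{\ell_j})\le r/16$ and $\beta(Q_0,\delta_*)\le r/32$. Lemma 7 therefore gives $\beta(Q_j^*,Q_0)\ge3r/8$. The first assertion follows with $\epsilon_0=r/4$.

Similarly, $\|f_{Q_j^{**}}-f_0\|\le3(n_j')^{-5}$ and $\beta(Q_j^{**},Q_0)\to0$. By Theorem 2, along $n_j'$ the posterior concentrates within $C_1e^{-c_1j}$ of $Q_j^{**}$. This proves the second assertion. $\square$

**Remark 4.** The criterion concerns the whole class of distributions on $I\times E$. A particular $Q_0$ can be recovered even when its variances are dense in an interval. For example, Theorem 2 applies by truncation to any discrete $Q_0$ on $\Theta$ whose mass beyond the first $k$ atoms decreases faster than every exponential in $k$. We do not determine the behavior of the posterior at a $Q_0$ with a smooth density on $\Theta$.

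## 6. Appendix: Proofs

**Proof of Lemma 1.** (a) Let $Z(\tau)$ count the real zeros of $u(\cdot,\tau)$ with multiplicity. Up to a positive factor, $u(\cdot,\tau)$ is a nonzero sum of at most $q+1$ real exponentials. Hence $Z(\tau)\le q$ by Rolle's theorem. The extreme nonzero terms dominate at infinity, so the real zeros stay bounded on compact ranges of $\tau$.

Suppose $x_0$ is a zero of order $d$ of $u(\cdot,\tau_0)$. Since $\partial_\tau u=\frac12\partial_x^2u$, Taylor expansion shows that

$$\eta^{-d}u(x_0+\eta z,\ \tau_0\mp\eta^2)$$

converges as $\eta\downarrow0$, locally uniformly in complex $z$. The limit is a nonzero multiple of the Hermite polynomial ${\rm He}_d(z)$ for the upper sign, and of ${\rm He}_d(iz)$ for the lower sign.

The polynomial ${\rm He}_d$ has $d$ simple real zeros. By Hurwitz's theorem and symmetry under conjugation, there are $d$ real zeros near $x_0$ just before $\tau_0$, and $d-2\lfloor d/2\rfloor$ just after. Thus $Z$ is nonincreasing and loses at least two for each multiple zero.

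(b) Order the variances as $v_1\ge\cdots\ge v_\ell$ and set $v_{\ell+1}=0$. The polynomial is the convolution of ${\rm N}(0,v_1)$ with a polynomial of the same degree, which has at most $m-1$ sign changes. Start from the latter. For $j=1,\ldots,\ell$, add the signed point mass belonging to the $j$th component, and then convolve with ${\rm N}(0,v_j-v_{j+1})$. This produces the given function. A point mass adds at most two sign changes. Normal convolution adds none, by the variation diminishing property (Karlin (1968)). $\square$

**Proof of Lemma 2.** Translate, and divide lengths by $R$ and variances by $R^2$. We may then assume $\mathcal I=[0,1]$ and $t-s=1/m$. Put $y=B^{32}/m$. Let $\ell$ and $\ell'$ be the numbers of atoms with $s<\tau<t$ and with $t<\tau\le t+y$, respectively. Then $\ell+\ell'\le m$.

Define $\tilde U$ from $U(\cdot,t)$ by replacing the contribution of the atoms with $\tau>t+y$ by its Taylor polynomial of degree $m-1$ at zero. Fourier inversion gives $|\partial_x^m\phi(x|\mu,v)|\le\sqrt{m!}\,v^{-(m+1)/2}$. Since $\nu$ has total variation at most two,

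$$|U(x,t)-\tilde U(x)|\le\frac{2|x|^m}{\sqrt{m!}\,y^{(m+1)/2}}\le(C|x|B^{-16})^m,\qquad x\in\Re.\tag{12}$$

By Lemma 1(b), the real analytic function $\tilde U$ changes sign at $d\le m-1+2\ell'$ points.

Consider the grids $x_j=x_0+j/(6m)$, $0\le j<6m$, with $0\le x_0<1/(6m)$. Averaging over $x_0$ shows that one of them has at least $3m$ points at which $|U(x_j,s)|\le B^{-16m}$. Select $2\ell+d+1\le3m$ of these points, and use them to form

$$u(x,\tau)=\sum_jc_j\phi(x|x_j,\tau-s),\qquad\sum_j|c_j|=1.$$

Choose the coefficients so that $u=\partial_xu=0$ at the $\ell$ atoms with $s<\tau<t$, and so that $u(\cdot,t)$ vanishes at the $d$ sign changes of $\tilde U$. This is possible because there are only $2\ell+d$ homogeneous linear conditions.

By Lemma 1(a), $u(\cdot,t)$ has at most $d$ real zeros with multiplicity. The prescribed zeros are therefore simple, and there are no others. Hence *$u(\cdot,t)\tilde U$ has constant sign*.

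Since $u$ vanishes at the atoms between $s$ and $t$, the convolution property of normal densities gives

$$\int u(x,t)U(x,t)\,dx=\int_{\{\tau>t\}}u\,d\nu=\int_{\{\tau>s\}}u\,d\nu=\sum_jc_jU(x_j,s).$$

The right side is at most $B^{-16m}$ in absolute value. Also, $\int|x|^m\phi(x|x_j,1/m)\,dx\le2^m$ by Minkowski's inequality. Using the constant sign and (12), we obtain at level $t$

$$\int|uU|\le\Big|\int uU\Big|+2\int|u|\,|U-\tilde U|\le(CB^{-16})^m.\tag{13}$$

It remains to bound $|u(\cdot,t)|$ from below. We have

$$u(x,t)=\sqrt{\frac m{2\pi}}\;e^{-mx^2/2+mxx_0}P(e^{x/6}),\qquad P(v)=\sum_jc_je^{-mx_j^2/2}v^j.$$

The polynomial $P$ has degree less than $6m$, and the absolute values of its coefficients sum to at least $e^{-m/2}$. Writing $P(v)=p\prod_i(v-v_i)$, we get $|p|\prod_i(1+|v_i|)\ge e^{-m/2}$.

For $1\le v\le2$ and $|v_i|>4$, we have $|v-v_i|\ge(1+|v_i|)/3$. To the other factors apply Pólya's inequality: a monic polynomial of degree $q$ has modulus at least $\eta^q$ on the real line outside a set of measure $4\eta$ (see Ransford (1995, Sections 5.2 and 5.3)). It follows that $|u(x,t)|\ge(c/B)^{6m}$ on $[0,1]$ outside a set of measure $1/(4B)$.

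By (13) and Markov's inequality, $|uU|\le4B(CB^{-16})^m$ outside another set of measure $1/(4B)$. Off these two sets, $|U(x,t)|\le C^mB^{-9m}$ with an absolute constant $C$. This is at most $B^{-8m}$ if $B_0\ge C$. $\square$

**Proof of Lemma 3.** For each atom $z$, choose $\psi_z$ in the affine subspace with $\|\psi_z-\phi(\cdot|z)\|\le\eta$. Consider the distributions on the support of $Q$ that give $\psi_z$ the same mean as $Q$ does. They form a polytope defined by nonnegativity and at most $k$ linear equations. Its vertices have at most $k$ atoms, their densities are within $2\eta$ of $f_Q$, and $Q$ is a convex combination of them. $\square$

For the next two proofs, write $p_j=G_j/G$ with $G=\sum_jG_j$. For finite $N$, the $G_j$ are independent ${\rm Gamma}(\alpha/N)$ variables. For $N=\infty$, the pairs $(G_j,Z_j)$ form a Poisson process with intensity $\alpha g^{-1}e^{-g}\,dg\,dH$. In both cases $G$ is ${\rm Gamma}(\alpha)$ and is independent of the normalized weights and the atoms.

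Let $\lambda(g)$ be $N$ times the density of $G_j$, or $\alpha g^{-1}e^{-g}$ if $N=\infty$. Uniformly in $N\ge\alpha$,

$$\lambda(g)\le\frac{2\alpha(1+g)e^{-g}}g\quad(g>0),\qquad\lambda(g)\ge c\quad(0<g\le2).\tag{14}$$

We shall compute expected numbers of ordered $m$-tuples of distinct indices with a given property. To do so, integrate the probability of the property over the $m$ selected points with respect to $\prod_i\lambda(g_i)\,dg_i\,dH(z_i)$. For $m\le N<\infty$, multiply the result by $N!/\{(N-m)!N^m\}\in[e^{-m},1]$. For $N=\infty$ the factor is one, by the multivariate Mecke equation (Last and Penrose (2017, Chapter 4)).

**Proof of Lemma 4.** Write $Q'=\sum_{i\le k}q_i\delta_{z_i}$ with $z_i\in\Theta$, allowing zero weights, and put $\eta=n^{-5}$. Count the ordered tuples $(j_1,\ldots,j_k)$ for which

$$G_{j_i}\in[q_i+\eta,q_i+2\eta],\qquad Z_{j_i}\in\Theta,\qquad|Z_{j_i}-z_i|\le\eta,$$

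and for which the other $G_j$ sum to less than $\eta$.

The sum of the other $G_j$ is stochastically at most ${\rm Gamma}(\alpha)$. By (14) and (A1), the expected count is at least $(c\eta^3)^kc\eta^\alpha$. The count never exceeds $k!$, since the selected indices must be those with $G_j\ge\eta$. Thus, for large $n$, such a tuple exists with probability at least

$$(c\eta^3/k)^kc\eta^\alpha\ge n^{-(17+5\alpha)k}.$$

When it does, $\|f_Q-f_{Q'}\|\le Ck\eta\le n^{-4}$. $\square$

**Proof of Lemma 5.** By independence, we may compute prior probabilities conditionally on $1\le G\le2$. This costs a factor depending only on $\alpha$.

(a) By (14),

$$\mathbb E\exp\Big(\sum_j\sqrt{G_j}\Big)\le\exp\int(e^{\sqrt g}-1)\lambda(g)\,dg\le C.$$

Since $p_j\le G_j$ when $G\ge1$, Markov's inequality gives the result.

(b) Put $\theta=\epsilon^{1/4}$ and $v_j=\phi(\cdot|Z_j)-f$. Call $j$ *heavy* if $p_j\ge\theta$. Call an ordered tuple of heavy indices *free* if each of its vectors $v_j$ is at distance more than $\theta$ from the linear span of its predecessors.

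Suppose that $\|f_Q-f\|\le\epsilon$, that $1\le G\le2$, and that $(j_1,\ldots,j_m)$ is free. Then

$$G_{j_i}\ge\theta\quad(i\le m),\qquad\Big\|\sum_jG_jv_j\Big\|\le2\epsilon.\tag{15}$$

Fix all the atoms and all the other $G_j$. Two solutions of (15) differ by a combination of $v_{j_1},\ldots,v_{j_m}$ of norm at most $4\epsilon$. Their last coordinates therefore differ by at most $4\epsilon/\theta$. Once the last coordinate is fixed, the same is true of the preceding one, and so on. By Fubini's theorem, the solutions have volume at most $(4\epsilon/\theta)^m$.

Since $\lambda(g)\le2\alpha/\theta$ for $g\ge\theta$, the expected number of such tuples is at most $(8\alpha\epsilon/\theta^2)^m$. Hence the prior probability that $\|f_Q-f\|\le\epsilon$ and a free $m$-tuple exists is at most $(C\epsilon^{1/2})^m$.

Exclude this event and the event $\sum_j\sqrt{p_j}>\epsilon^{-1/16}$, and suppose $\|f_Q-f\|\le\epsilon$. The indices that are not heavy carry mass at most $\theta^{1/2}\epsilon^{-1/16}=\epsilon^{1/16}$. Let $\bar Q$ be the normalized heavy part of $Q$. Then $\beta(Q,\bar Q)$ and $\|f_Q-f_{\bar Q}\|$ are at most $2\epsilon^{1/16}$.

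A maximal free tuple has fewer than $m$ members, and every heavy $v_j$ is within $\theta$ of its span. Lemma 3 writes $\bar Q$ as a convex combination of distributions $Q^i\in\mathcal Q_m$ with

$$\|f_{Q^i}-f\|\le2\theta+2\epsilon^{1/16}+\epsilon\le5\epsilon^{1/16}.\qquad\square$$

The remaining proofs use the classical series solution of the heat equation. For scalar or $\mathcal L_1$-valued holomorphic functions $F_0,F_1$, put

$$\mathcal T[F_0,F_1](\mu,\tau)=\sum_{j\ge0}2^j\Big\{\frac{\mu^{2j}}{(2j)!}F_0^{(j)}(\tau)+\frac{\mu^{2j+1}}{(2j+1)!}F_1^{(j)}(\tau)\Big\}.$$

Taylor expansion in $\mu$ and the identity $\partial_\mu^2\phi=2\partial_\tau\phi$ give $\mathcal T[g_0,g_1](\mu,\tau)=\phi(\cdot|\mu,\tau)$. By Cauchy's estimate and $(2j)!\ge2^j(j!)^2$,

$$\big\|\mathcal T[F_0,F_1](\mu,\tau)\big\|\le2e^{1/r}\max_{i=0,1}\ \max_{|z-\tau|\le r}\|F_i(z)\|,\qquad\mu\in I.\tag{16}$$

**Proof of Lemma 6.** Fix a circle $\Gamma$ in the right half-plane that surrounds $[a,b]$. Let $P$ be a polynomial of degree $\ell$ with all its zeros in $E$. Let $q_i$ be the polynomial of degree less than $\ell$, with coefficients in real $\mathcal L_1$, that interpolates $g_i$ at these zeros with multiplicity. Hermite's formula states that

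$$g_i(z)-q_i(z)=\frac1{2\pi\sqrt{-1}}\oint_\Gamma\frac{P(z)}{P(\xi)}\,\frac{g_i(\xi)}{\xi-z}\,d\xi.$$

All the values of $\mathcal T[q_0,q_1]$ lie in the span of the $2\ell$ coefficients. Write $E^r$ for the closed complex $r$-neighborhood of $E$. For small $r$, (16) shows that every $\phi(\cdot|z)$ with $z\in I\times E$ lies within

$$Ce^{1/r}\max_{E^r}|P|\Big/\min_\Gamma|P|\tag{17}$$

of this span.

Because $E$ has capacity zero, there are monic polynomials $P_d$ of degree $d$, with zeros in $E$, such that $\max_E|P_d|^{1/d}\to0$. One may take Fekete polynomials (Ransford (1995, Section 5.5)). Given $M>0$, we can therefore fix $d$ and then $r$ so that

$$\max_{E^r}|P_d|\le e^{-Md}\min_\Gamma|P_d|.$$

Taking $P$ to be a power of $P_d$ makes (17) at most $\delta/4$ with $\ell\le M^{-1}\log(1/\delta)+O(1)$. As $M$ is arbitrary, a subspace of dimension less than some $k(\delta)=o(\log(1/\delta))$ gives accuracy $\delta/4$.

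For finite $E$, take instead $P(z)=\prod_{t\in E}(z-t)^j$ and $r=1/\log(1/\delta)$. Then (17) is at most $C\delta^{-1}(Cr)^j$, and $j=O\{\log(1/\delta)/\log\log(1/\delta)\}$ suffices.

Choose a finitely supported $Q''$ on $I\times E$ with $\beta(Q'',Q')\le\delta$ and $\|f_{Q''}-f_{Q'}\|\le\delta/2$. By Lemma 3, $Q''$ is a convex combination of distributions $Q^i\in\mathcal Q_{k(\delta)}(\Theta)$ whose densities are within $\delta/2$ of $f_{Q''}$. Put $Q'_\delta=Q^1$. Theorem 1 gives $\beta(Q^i,Q^1)\le C_0\delta^{c_0/k(\delta)}$ for every $i$, and the convexity of $\beta$ finishes the proof. $\square$

**Proof of Lemma 7.** Let $S$ be given by (2), started at $(0,\tau^*)$. It is supported by $I\times[\tau^*-r,\tau^*]$, and $\int(\tau^*-\tau)\,dS=\mathbb E\zeta\ge r/2$ for small $r$.

By Carathéodory's theorem, there is a distribution $S_\ell$ on the same rectangle, with at most $2\ell+2$ atoms, that gives the same integrals as $S$ to $\tau$ and to every $\mathcal T[q_0,q_1]$ with $q_0,q_1$ real polynomials of degree less than $\ell$. In particular, $\beta(S_\ell,\delta_*)\ge r/2$.

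Let $F_i=\langle\psi,g_i\rangle$, let $M$ be the maximum in (8), and let $q_i$ be the Taylor polynomial of $F_i$ at $\tau^*$ of degree $\ell-1$. For $|z-\tau^*|\le2r$ we have $|F_i(z)-q_i(z)|\le2M(2\sqrt r)^\ell$. Since $f_S=f_{\delta_*}$, (16) gives

$$|\langle\psi,f_{S_\ell}-f_{\delta_*}\rangle|=\Big|\int\mathcal T[F_0-q_0,F_1-q_1]\,d(S_\ell-S)\Big|\le8e^{1/r}(2\sqrt r)^\ell M.$$

If $r<2^{-6}$, this is at most $r^{\ell/3}M$ for large $\ell$. $\square$

**Proof of Lemma 8.** We may assume that $E$ has Lebesgue measure zero. Otherwise, by Fubini's theorem, some translate of the middle-thirds Cantor measure charges $E$. The intersection of $E$ with the translated Cantor set is then a compact null set of positive capacity, and we use it in place of $E$.

Let $D$ be an open disc containing $E$, with closure in the right half-plane. Let $\omega(z)$ be the harmonic measure of $E$ in $D\setminus E$. We use two facts from Ransford (1995, Sections 4.2 and 4.3). First, by Kellogg's theorem the irregular boundary points have capacity zero, so there is a $\tau^*\in E$ with $\omega(z)\to1$ as $z\to\tau^*$. Second, the two-constants theorem says that a function holomorphic near $\bar D$, bounded by $M$ on $E$ and by $M'\ge M$ on $D$, is bounded at $z\in D\setminus E$ by $M^{\omega(z)}M'^{\,1-\omega(z)}$.

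Take $r$ so small that the disc $|z-\tau^*|\le2\sqrt r$ lies in $D$ and $\omega\ge1-w$ on its part outside $E$. Put $y=1/(2L)$. For real $\psi$ with $|\psi|\le1$, let

$$M(\psi)=\max_{i=0,1}\ \max_{\tau\in E}|\langle\psi,g_i(\tau+y/2)\rangle|.$$

The functions $\langle\psi,g_i(z+y/2)\rangle$ are uniformly bounded on $D$. Once $y/2\le\sqrt r$, the two-constants theorem bounds the maximum in (8) by $CM(\psi)^{1-w}$. Since $r^{\ell/4}=e^{-4wL}$, we obtain for large $\ell$

$$|\langle\psi,f_{S_\ell}-f_{\delta_*}\rangle|\le e^{-4wL}M(\psi)^{1-w}\le e^{-2wL}M(\psi)+e^{-L}.\tag{18}$$

For the last step, treat the cases $M(\psi)\ge e^{-2L}$ and $M(\psi)<e^{-2L}$ separately.

The quantity $e^{-2wL}M(\psi)$ is the support function of the convex hull of the vectors $\pm e^{-2wL}g_i(\tau+y/2)$, $\tau\in E$, $i=0,1$. By (18) and the Hahn–Banach theorem, $f_{S_\ell}-f_{\delta_*}$ is at distance at most $e^{-L}$ from this hull. Hence there is a finite sum, with $\tau_j\in E$ and $i_j\in\{0,1\}$, such that

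$$\Big\|f_{S_\ell}-f_{\delta_*}-\sum_jb_jg_{i_j}(\tau_j+y/2)\Big\|\le2e^{-L},\qquad\sum_j|b_j|\le e^{-2wL}.\tag{19}$$

The coefficients $b_j$ can be negative, and it remains to restore positivity. Let $E_\ell$ be a maximal $y/4$-separated subset of $E$. Since $E$ is compact and null, $E_\ell$ has $o(1/y)=o(\ell)$ points. For $\tau\in E$, choose $t\in E_\ell$ with $|\tau-t|\le y/4$, and put $v=\tau+y/2-t\in[y/4,3y/4]$. Then

$$g_i(\tau+y/2)=\int\phi(\cdot|\mu,t)\,(\mu/v)^i\phi(\mu|0,v)\,d\mu,\qquad i=0,1.$$

For large $\ell$ and all $\mu$,

$$|\mu/v|^i\phi(\mu|0,v)\le Cy^{-1/2}\phi(\mu|0,y)\le L\,\phi(\mu|0,y).$$

The sum in (19) is therefore $f_\sigma$ for a signed measure $\sigma$ satisfying $-\tilde\rho\le\sigma\le\tilde\rho$, where

$$\tilde\rho=Le^{-2wL}\sum_{t\in E_\ell}{\rm N}(0,y)\otimes\delta_t.$$

Moreover $f_{\tilde\rho}=f_{\rho_\ell}$, where

$$\rho_\ell=Le^{-2wL}\sum_{t\in E_\ell}\delta_{(0,t+y)}.$$

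This measure has $o(\ell)$ atoms, lies on $\Theta$ for large $\ell$, and has mass tending to zero.

Let $\Delta_\ell$ be the restriction of the positive measure $\tilde\rho+\sigma$ to $\{\mu\in I\}$. Its variances lie in $E_\ell$, and its mass is at most $2|\rho_\ell|$. The mass discarded is at most $4|\rho_\ell|e^{-1/(2y)}\le e^{-L}$. Together with (19), this proves (9). $\square$

**Proof of Corollary 1.** The upper bound is trivial for $k>\log n$. For $k\le\log n$, the densities from $\mathcal Q_k(\Theta)$ have a $1/n$-net in $\mathcal L_1$ whose log cardinality is $O(\log^2n)$. The minimum distance estimator of Yatracos (1985) over this net has $\mathcal L_1$ risk $O(\log n/\sqrt n)$. Theorem 1 and Jensen's inequality give the bound $Cn^{-c/k}$, which tends to zero when $k=o(\log n)$.

Conversely, suppose that $k_n\ge\gamma\log n$ along a subsequence, for some $\gamma>0$. Apply Lemma 7 with $\ell=\lfloor k_n/2\rfloor-1$. By (8), $\|f_{S_\ell}-f_{\delta_*}\|\le Cr^{\ell/3}$, which is $O(n^{-2})$ for a sufficiently small fixed $r$. The two laws of the sample then merge in total variation, while $\beta(S_\ell,\delta_*)\ge r/2$. So the minimax risk is at least $r/4-o(1)$ along the subsequence. $\square$
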